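\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\operatorname{Pr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\umax}{u_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Computational Price of Multi-Level Reliability Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that certifies its utility at $K$ outage levels with one shared action faces a non-convex design problem. This paper determines how closely that problem can be solved in polynomial time. For power allocation over arbitrarily many correlated diversity branches and any fixed $K$, the answer is exactly one nat. A single linear program meets all outage constraints and comes within $1+\eps$ nats of the optimal weighted rate, while a gap of $1-\eps$ is NP-hard for every choice of outage levels and weights. For general concave utilities, the corresponding threshold is a factor $1/2$. When $K$ is part of the input, the price rises to $(1+o(1))\ln K$ nats under the exponential time hypothesis, even on instances in which each level alone can be solved exactly.
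\end{abstract}

%=============================================
\section{Introduction}
%=============================================

A transmitter that spreads its power over many fading branches commits to an allocation before it knows which branches will be usable. It may nevertheless have to promise a high rate most of the time and a lower rate almost always. Farzaneh and Simeone \cite{fs2026} formalized such requirements as the multi-level risk-averse decision policy optimization (RA-DPO) problem, extending the single-level problem of Kiyani et al.\ \cite{kiyani}. One action policy supports $K$ utility certificates, each with its own outage probability, and their weighted average is maximized. They showed that this amounts to designing nested prediction sets, and that duality decouples the problem across inputs. Each decoupled problem is still non-convex. It is solved in \cite{fs2026} by grid search for two branches, and efficient methods in higher dimensions are left open. Other recent extensions of \cite{kiyani} address action-conditional guarantees \cite{zhu}, counterfactual outcomes \cite{zheng}, and different risk measures \cite{fsoce}.

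The closest computational results concern chance-constrained programs, which are NP-hard to solve exactly \cite{luedtke}. The standard remedy replaces the outage indicator by a hinge function, giving the conditional value-at-risk approximation \cite{nemirovski} and its refinements \cite{alsox,chen}. Xie and Ahmed \cite{xie} proved that constant-factor guarantees are out of reach in general. For covering problems, they obtained a bicriteria guarantee, which exceeds the prescribed outage probability by a constant factor. These results involve one outage level. To our knowledge, neither an approximation guarantee nor an approximation lower bound was known for RA-DPO with a high-dimensional action, even for $K=1$.

We give matching upper and lower bounds, with no relaxation of the outage constraints. For transmission rates capped at $\ln(1+h)$, the smallest loss that can be guaranteed in polynomial time is as follows.
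\begin{center}
\begin{tabular}{lll}
\hline
Regime & Loss in nats & Converse assumes\\
\hline
cap $h$ fixed, $K$ arbitrary & $1-h^{-1}\ln(1+h)$ & $\mathrm{P}\neq\mathrm{NP}$\\
$K$ fixed, cap $h$ arbitrary & $1$ & $\mathrm{P}\neq\mathrm{NP}$\\
both arbitrary & $(1+o(1))\ln K$ & exponential time hypothesis\\
\hline
\end{tabular}
\end{center}
The first two lines rely on the outage constraints being marginal over the input: under conditional constraints, no nontrivial guarantee is possible. The last line is caused entirely by the shared action.

Section~\ref{sec:form} states the problem, and Section~\ref{sec:lp} derives the linear program. Section~\ref{sec:fixed} shows that its guarantee is optimal, while Section~\ref{sec:many} treats a growing number of levels. Section~\ref{sec:num} evaluates the bounds for the rate cap used in \cite{fs2026}. All proofs are in the appendices.

%=============================================
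\section{Problem Formulation}
\label{sec:form}
%=============================================

The agent observes $X\sim\operatorname{Unif}[0,1)$, so that the input is non-atomic as in \cite[Theorem~1]{fs2026}. The unit interval is divided into finitely many intervals $I_s$ of lengths $p_s$, called cells. Given $X=x\in I_s$, the vector $Y\in\R_+^d$ of branch gains follows a law $P_s$, specified by a finite list of states and their probabilities. The action is a power allocation in $\A=\{a\in\R_+^d:\one^\top a=1\}$, and the utility is
\begin{equation}
u(a,y)=\phi\bigl(\min\{a^\top y,h\}\bigr),\qquad \umax=\phi(h),
\end{equation}
where $\phi$ is continuous and strictly increasing, with $\phi(0)=0$. The \emph{rate utility} $\phi(z)=\ln(1+z)$ gives the $d$-branch version of the diversity system in \cite{fs2026}.

\begin{definition}[RA-DPO$(\al)$ \cite{fs2026}]
Let $1>\alpha_1\geq\cdots\geq\alpha_K>0$, and let the weights $w_k\geq0$ sum to one. A policy consists of measurable maps $a:[0,1)\to\A$ and $\nu_k:[0,1)\to[0,\umax]$. It is feasible if $\nu_1\geq\cdots\geq\nu_K$ pointwise and
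\begin{equation}
\Prb[u(a(X),Y)<\nu_k(X)]\leq\alpha_k,\qquad k=1,\ldots,K.
\label{eq:outage}
\end{equation}
Its value is $\sum_k w_k\E[\nu_k(X)]$. The supremum over feasible policies is $\OPT(\al)$, written $\OPT(\alpha)$ when $K=1$.
\end{definition}

All numerical data are rational and encoded in binary. For the rate utility, $h$ may be part of the input. For any other $\phi$, the function $\phi$, the cap $h$, and the accuracy $\eps$ are fixed. An algorithm has \emph{gap} $g$ if it returns a feasible policy together with a lower bound on its value that is at least $\OPT(\al)-g$. Our converses apply to estimating $\OPT(\al)$, and hence also to the nested prediction-set problem, which has the same optimal value \cite[Proposition~1]{fs2026}.

%=============================================
\section{Linear-Programming Formulation}
\label{sec:lp}
%=============================================

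Fix an action $a$ and a nominal gain $\theta\in(0,h]$, and certify $\phi(T\theta)$, where $T\sim\operatorname{Unif}[0,1)$ is independent of $Y$. The outage probability and the mean certificate are then
\begin{equation}
\Prb[a^\top Y<T\theta]=\E\bigl[(1-a^\top Y/\theta)^+\bigr],
\qquad
\bar\phi(\theta):=\int_0^1\phi(t\theta)\,dt .
\label{eq:dither}
\end{equation}
The hinge function of \cite{nemirovski}, which is convex in $a$, is thus the exact outage probability of a dithered certificate. The position of $X$ within an interval supplies the dither, and using the same dither at all levels keeps the certificates ordered.

Let $\Theta$ be a finite set of \emph{profiles} $\theta=(\theta_1,\ldots,\theta_K)$ with $h\geq\theta_1\geq\cdots\geq\theta_K\geq0$. We assign a portion of length $\pi_{s\theta}$ of cell $s$ to profile $\theta$, and use the action $b_{s\theta}/\pi_{s\theta}$ there. This leads to the problem
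\begin{equation}
\begin{aligned}
\max_{\pi_{s\theta}\geq0,\ b_{s\theta}\in\R_+^d}\quad
&\sum_{s,\theta}\pi_{s\theta}\sum_{k=1}^K w_k\bar\phi(\theta_k)\\
\text{s.t.}\quad
&\sum_{s,\theta:\,\theta_k>0}\E_{P_s}\bigl[(\pi_{s\theta}-b_{s\theta}^\top Y/\theta_k)^+\bigr]\leq\alpha_k,\qquad k=1,\ldots,K,\\
&\one^\top b_{s\theta}=\pi_{s\theta},\qquad \sum_\theta\pi_{s\theta}=p_s ,
\end{aligned}
\label{eq:lp}
\end{equation}
which is a linear program once a variable is introduced for each positive part.

\begin{theorem}
\label{thm:lp}
For every $\eps\in(0,1]$, one can construct a set $\Theta$ of at most $\min\{4^m,(m+1)^K\}$ profiles, with $m=O(1+\umax/\eps)$, for which \eqref{eq:lp} yields a feasible policy of value at least
\begin{equation}
\OPT(\al)-\Delta-\eps,\qquad \Delta=\max_{0\leq z\leq h}\{\phi(z)-\bar\phi(z)\}.
\end{equation}
If $\phi$ is concave, the value is also at least $\frac12\OPT(\al)-\eps$.
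\end{theorem}

For the rate utility, the difference $\phi(z)-\bar\phi(z)=1-z^{-1}\ln(1+z)$ is increasing, so
\begin{equation}
\Delta=1-\frac{\ln(1+h)}{h}<1 .
\label{eq:nat}
\end{equation}
This loss does not depend on the number of branches, the fading law, or the outage levels. Since $\umax$ is at most linear in the input length, the running time for fixed $\eps$ is polynomial whenever either $K$ or $h$ is fixed.

The proof also applies to any compact convex action set and any utility $u(a,y)\in[0,\umax]$ that is continuous and concave in $a$. One takes $\phi(z)=z$, requires $b_{s\theta}\in\pi_{s\theta}\A$, and replaces $b_{s\theta}^\top Y$ by $\pi_{s\theta}u(b_{s\theta}/\pi_{s\theta},Y)$. Problem \eqref{eq:lp} is then a convex program that guarantees $\frac12\OPT(\al)-\eps$.

%=============================================
\section{Fixed Number of Levels}
\label{sec:fixed}
%=============================================

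The loss incurred by dithering is shown next to be unavoidable for every efficient algorithm.

\begin{theorem}
\label{thm:np}
Fix $\eps\in(0,1)$. The following statements hold already for instances with one cell.
\begin{itemize}
\item[(a)] Fix $\phi$, $h$, and $\alpha\leq\bar\phi(h)/\phi(h)$. It is NP-hard to distinguish $\OPT(\alpha)=\phi(h)$ from $\OPT(\alpha)\leq\bar\phi(h)+\eps$.
\item[(b)] Take the rate utility, and fix any $K$, outage levels, and weights. For every sufficiently large $h$, there is a constant $v$ such that it is NP-hard to distinguish $\OPT(\al)\geq v+1-\eps$ from $\OPT(\al)\leq v$.
\item[(c)] Fix $\phi$, $h$, and $\alpha$, with $K=1$. If \eqref{eq:outage} is imposed conditionally on $X=x$ for all $x$, it is NP-hard to distinguish optimal value $\umax$ from optimal value at most $\eps$.
\end{itemize}
\end{theorem}

Part (a) matches \eqref{eq:nat} at every cap. With $\phi(z)=z$, it also shows that the factor $1/2$ is optimal. By part (b), the one-nat threshold is the same for all outage levels and weights. Part (c), which is in the spirit of \cite{xie}, gives a computational reason to use marginal guarantees, in addition to the statistical reason given in \cite{kiyani}.

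%=============================================
\section{Growing Number of Levels}
\label{sec:many}
%=============================================

When $K$ and $h$ both grow, problem \eqref{eq:lp} is no longer of polynomial size. A simple alternative is to solve the $K$ single-level problems separately and give the $k$-th solution a fraction $w_k$ of the power. The additional loss is at most the entropy of the weights.

\begin{theorem}
\label{thm:entropy}
For the rate utility, a feasible policy of value at least
\begin{equation}
\sum_{k=1}^K w_k\OPT(\alpha_k)-\sum_{k=1}^K w_k\ln\frac1{w_k}-1-\eps
\end{equation}
can be computed in time polynomial in the input length and $1/\eps$. In particular, the gap $\ln K+1+\eps$ is achievable in polynomial time.
\end{theorem}

This scheme makes no attempt to find branches that are useful to several levels. Nevertheless, it is optimal to first order. Recall that, by the sparsification lemma \cite{ipz}, the exponential time hypothesis (ETH) implies that 3SAT with $n$ clauses cannot be decided in time $2^{o(n)}$.

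\begin{theorem}
\label{thm:eth}
Assume ETH. There is a constant $C$ such that, for the rate utility with equal weights, no polynomial-time algorithm has gap
\begin{equation}
\ln K-C\sqrt{\ln K}\,\ln\ln K
\end{equation}
for all sufficiently large $K$. This holds on a class of instances for which each single-level problem RA-DPO$(\alpha_k)$ can be solved exactly in polynomial time.
\end{theorem}

In terms of power, coordinating the levels can save a factor $K^{1-o(1)}$, and it is intractable to tell whether this saving is available. The hard instances have a very large cap. By Theorem~\ref{thm:lp}, an unbounded cap is necessary.

%=============================================
\section{Numerical Example}
\label{sec:num}
%=============================================

The cap of $8$ bit/s/Hz in \cite{fs2026} corresponds to $h=255$. By \eqref{eq:nat}, the linear program loses at most $\log_2e-8/255\approx1.411$ bit/s/Hz, up to $\eps$, for any number of branches and levels. Conversely, $\bar\phi(h)$ equals about $6.589$ bit/s/Hz. For any fixed $\alpha\leq0.82$, it is therefore NP-hard to distinguish systems that can certify $8$ bit/s/Hz from systems that cannot certify $6.59$ bit/s/Hz on average.

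%=============================================
\section{Conclusion}
%=============================================

We have determined the worst-case loss of efficient algorithms for multi-level risk-averse decision making. For transmission rates, it is one nat for a fixed number of levels and, under ETH, $(1+o(1))\ln K$ nats in general. The converses use strongly correlated branches, so structured fading models may admit smaller gaps. It remains open whether the $\ln K$ converse follows from $\mathrm{P}\neq\mathrm{NP}$ alone, and whether its lower-order term can be made constant.

\appendix

%=============================================
\section{Proof of Theorem \ref{thm:lp}}
%=============================================

\emph{Profiles.} Choose rationals $0=g_0<\cdots<g_m=h$ with $\bar\phi(g_j)-\bar\phi(g_{j-1})\leq\eps/3$ and $3\umax/\eps\leq m=O(1+\umax/\eps)$. For the rate utility, we may assume that $1/\eps$ is an integer and take $g_j=\min\{h,(1+\eps/3)^j-1\}$, because $\phi-\bar\phi$ is increasing.

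Let $W_k=w_1+\cdots+w_k$, with $W_0=0$. Call level $k$ a \emph{marker} if $k=K$ or $\lfloor mW_k\rfloor>\lfloor mW_{k-1}\rfloor$. There are at most $m+1$ markers, and each run of consecutive non-markers has total weight below $1/m$. Let $\Theta$ consist of the non-increasing vectors in $\{g_0,\ldots,g_m\}^K$ such that $\theta_k=\theta_{k+1}$ at every non-marker $k$. Its size is at most $(m+1)^K$, and also at most $\binom{2m+1}{m}\leq4^m$.

\emph{From a policy to a point of \eqref{eq:lp}.} Take a feasible policy, and put $z_k(x)=\phi^{-1}(\nu_k(x))$. Round each $z_k(x)$ down to the grid, and then give each non-marker the value of the next marker. The result is a profile $\theta(x)\in\Theta$ with $\theta_k(x)\leq z_k(x)$.

The first operation lowers $\sum_kw_k\bar\phi(z_k(x))$ by at most $\eps/3$. In the second, each run loses at most $1/m$ times the drop of $\bar\phi$ from its first level to the next marker. These drops sum to at most $\umax$, so the second loss is also at most $\eps/3$.

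Let $E_{s\theta}=\{x\in I_s:\theta(x)=\theta\}$, let $\pi_{s\theta}$ be its measure, and let $b_{s\theta}=\int_{E_{s\theta}}a(x)\,dx$. For $\theta_k>0$ and every $y$, convexity gives
\begin{equation}
\Bigl(\pi_{s\theta}-\frac{b_{s\theta}^\top y}{\theta_k}\Bigr)^+
\leq\int_{E_{s\theta}}\Bigl(1-\frac{a(x)^\top y}{\theta_k}\Bigr)^+dx
\leq\int_{E_{s\theta}}\one\{u(a(x),y)<\nu_k(x)\}\,dx .
\end{equation}
By \eqref{eq:outage}, the point $(\pi,b)$ is feasible for \eqref{eq:lp}. Its objective is at least $\sum_kw_k\E[\bar\phi(z_k(X))]-2\eps/3$. We have $\bar\phi\geq\phi-\Delta$ on $[0,h]$. If $\phi$ is concave, then $\phi(tz)\geq t\phi(z)$ also gives $\bar\phi\geq\phi/2$. The optimum of \eqref{eq:lp} therefore exceeds the claimed bounds by at least $\eps/3$, and this margin covers rounding its objective coefficients down to rationals.

\emph{From a point of \eqref{eq:lp} to a policy.} Divide $I_s$ into intervals of lengths $\pi_{s\theta}$. On each nonempty one, set $a(x)=b_{s\theta}/\pi_{s\theta}$ and $\nu_k(x)=\phi(T(x)\theta_k)$, where $T(x)\in[0,1)$ is the relative position of $x$ in that interval. The certificates are ordered. By \eqref{eq:dither}, the outage probability at level $k$ equals the left-hand side of the $k$-th constraint, and the value of the policy equals the objective. \qed

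%=============================================
\section{Proof of Theorem \ref{thm:np}}
\label{app:np}
%=============================================

We use two published results.

\emph{PCP theorem} (\cite{dinur}, with the standard degree reduction \cite{py}). There are constants $c,c_0,\eta_0>0$ and a polynomial-time map that sends a 3-CNF formula with $n$ clauses, for large $n$, to one with $m\leq n\ln^cn$ clauses. In the new formula, each clause has three distinct variables, and each variable occurs in at most $c_0$ clauses. If the original formula is satisfiable, so is the new one. Otherwise, every assignment violates at least $\eta_0m$ clauses.

\emph{Parallel repetition} \cite{raz}. If a two-prover one-round game has value at most $1-\gamma$, where $\gamma>0$, then its $t$-fold parallel repetition has value at most $\kappa^t$. Here $\kappa<1$ depends only on $\gamma$ and the sizes of the answer sets.

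The following lemma hides an action with gain $V$ in an instance where every action seems limited to gain $B$. Its proof uses the blank questions of Feige and Kilian \cite{fk}, and tests labels through random linear forms, as in \cite{grsw}. Sampling at many scales prevents an action from profiting by concentrating its power on a few branches.

\begin{lemma}
\label{lem:hide}
Fix $\xi>0$ and bounded random variables $B,V\geq0$ with $\E[V\mid B]\leq B$. There is a polynomial-time map from 3-CNF formulas to finitely supported laws of $Y\in\R_+^d$ with the following properties. If the formula is satisfiable, some $a\in\A$ has $\Prb[a^\top Y<z]\leq\Prb[V<z]$ for all $z$. Otherwise,
\begin{equation}
\Prb[a^\top Y<z]\geq\Prb[B<z-\xi]-\xi\qquad\text{for all $a\in\A$ and all $z$.}
\label{eq:no}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Discretization.} Round $B$ and $V$ up to multiples of a small rational $\xi'$. Then round the joint probabilities down to rationals, placing the spare mass at $(\Lambda,\Lambda)$, where $\Lambda$ is an integer exceeding all values. If the second rounding is fine enough, the spare mass is at most $\xi'$, and the new pair satisfies $\E[V'\mid B']\leq B'+2\xi'$. Moreover, $V'$ stochastically dominates $V$, and there is a coupling under which $B'+2\xi'\leq B+3\xi'$ with probability at least $1-\xi'$. It suffices to prove the lemma for $(B'+2\xi',V')$ with a smaller $\xi$. We may thus assume that $(B,V)$ has a finite rational law and that $V\leq\Lambda$.

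\emph{The game.} Let $J$ be a large constant integer, put $\delta=J^{-6J}$, and apply the PCP theorem. In the basic game, the first prover receives a uniformly random clause and answers with one of its seven satisfying assignments. With probability $\delta$, the second prover receives a uniformly random variable of that clause and must give it the same value. Otherwise it receives a blank and must answer $0$. For an unsatisfiable formula, the value is at most $1-\delta\eta_0/3$.

Repeat this game in parallel a large constant number of times. We obtain questions $(C,R)$, with $C$ uniform on a set $\mathcal C$, and answer sets $\Sigma,\Sigma'$ of constant size. Answers $(\sigma,\tau)$ are accepted when $\rho_{CR}(\sigma)=\tau$, for known maps $\rho_{CR}:\Sigma\to\Sigma'$. The value is $1$ in the satisfiable case and at most $\delta$ otherwise. In addition, every real function $f$ satisfies
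\begin{equation}
\Var\bigl(\E[f(C)\mid R]\bigr)\leq\delta\,\E[f(C)^2].
\label{eq:mix}
\end{equation}
To see this, let $I$ be the set of non-blank rounds. The question $R$ is a function of $(I,C_I)$ and independent randomness. With the orthogonal decomposition $f=\sum_Sf_S$ on a product space \cite[Section~8.3]{odonnell}, the left-hand side of \eqref{eq:mix} is at most
\[
\Var\bigl(\E[f(C)\mid I,C_I]\bigr)=\sum_{S\neq\emptyset}\Prb[S\subseteq I]\,\E[f_S^2]=\sum_{S\neq\emptyset}\delta^{|S|}\,\E[f_S^2].
\]

\emph{The fading law.} The branches are the pairs $(c,\sigma)\in\mathcal C\times\Sigma$. Draw $B$, and then draw $G=(G_\tau)_{\tau\in\Sigma'}$ with conditionally independent entries, each following the law of $V$ given $B$. Independently, draw $R$. Then draw questions $C_{ji}$, for $1\leq j\leq J$ and $1\leq i\leq t_j:=J^{3j-2}$, independently from the law of $C$ given $R$. Set
\begin{equation}
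Y_{c,\sigma}=\frac{|\mathcal C|}{J}\sum_{j=1}^J\frac1{t_j}\sum_{i:\,C_{ji}=c}G_{\rho_{cR}(\sigma)} .
\end{equation}
The number of draws is constant, so this law can be listed in polynomial time.

For an action $a$, put $f_c(\sigma)=|\mathcal C|a_{c,\sigma}$ and $m_c=\sum_\sigma f_c(\sigma)$, so that $\E[m_C]=1$. Let $g_{cR}\in\R_+^{\Sigma'}$ have entries $g_{cR}(\tau)=\sum_{\sigma:\rho_{cR}(\sigma)=\tau}f_c(\sigma)$. Then
\begin{equation}
a^\top Y=\frac1J\sum_{j=1}^J\frac1{t_j}\sum_{i=1}^{t_j}g_{C_{ji}R}^\top G .
\label{eq:gain}
\end{equation}

\emph{Satisfiable case.} Take a strategy that always wins, and let $f_c$ be the indicator of the first prover's answer to $c$. Every term $g_{C_{ji}R}^\top G$ equals $G_\tau$, where $\tau$ is the second prover's answer to $R$. Hence $a^\top Y$ has the law of $V$.

\emph{Unsatisfiable case.} Fix any $a$, and let $L_j=J^{3j-3}$. Call term $(j,i)$ \emph{light} if $m_{C_{ji}}\leq L_j$, \emph{heavy} if $m_{C_{ji}}>L_{j+1}$, and \emph{medium} otherwise. By Markov's inequality, a heavy term exists with probability at most $\sum_jt_j/L_{j+1}=1/J$. The intervals $(L_j,L_{j+1}]$ are disjoint, so the medium terms contribute at most $\Lambda\E[m_C]/J=\Lambda/J$ to the mean of \eqref{eq:gain}.

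Let $H_j$ be the inner average in \eqref{eq:gain} with all non-light terms set to zero. Define
\[
\bar g_j=\E\bigl[g_{CR}\one\{m_C\leq L_j\}\mid R\bigr],\qquad \mu_j=\|\bar g_j\|_1 .
\]
Note that $\E[\mu_j]\leq1$ and $\E[m_C^2\one\{m_C\leq L_j\}]\leq L_j$. We have
\begin{align}
\E\bigl[(H_j-\bar g_j^\top G)^2\bigr]&\leq\Lambda^2L_j/t_j=\Lambda^2/J,\label{eq:v1}\\
\E\bigl[(\bar g_j^\top G-\mu_j\E[V\mid B])^2\bigr]&\leq\Lambda^2\,\E\|\bar g_j\|_2^2\leq\Lambda^2L_j^2\delta\leq\Lambda^2/J,\label{eq:v2}\\
\Var(\mu_j)&\leq\delta L_j\leq1/J.\label{eq:v3}
\end{align}
Inequality \eqref{eq:v1} bounds the variance of an average of $t_j$ independent terms given $(R,G)$, and \eqref{eq:v3} follows from \eqref{eq:mix}. The first step of \eqref{eq:v2} uses the independence of the entries of $G$ given $(R,B)$. For the second step, write $\E\|\bar g_j\|_2^2=\E[\one\{m_C\leq L_j\}g_{CR}^\top\bar g_j]$. The vectors $\one\{m_C\leq L_j\}f_C/L_j$ and $\bar g_j/L_j$ are sub-probability distributions on answers that depend only on $C$ and only on $R$, respectively. Used as randomized strategies, they win with probability at most $\delta$, which gives the stated bound.

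Since $\mu_j\E[V\mid B]-B\leq\Lambda(\mu_j-1)^+$, inequalities \eqref{eq:v1}--\eqref{eq:v3} give $\E[(H_j-B)^+]\leq3\Lambda/\sqrt J$. Adding the medium and heavy terms, and using Markov's inequality, we obtain
\[
\Prb[a^\top Y>B+\xi]\leq\frac1J+\frac{4\Lambda}{\xi\sqrt J}\leq\xi
\]
for large $J$. This implies \eqref{eq:no}.
\end{proof}

We now apply Lemma~\ref{lem:hide} with one cell. For parts (a) and (b), let $B=\phi^{-1}(\min\{\lambda T,\umax\})$, where $T\sim\operatorname{Unif}[0,1)$ and $\lambda\geq\umax$. Then $\Prb[B<z]=\phi(z)/\lambda$ on $[0,h]$. Let $\omega$ be the modulus of continuity of $\phi$ on $[0,h]$. In the unsatisfiable case, \eqref{eq:no} shows that a certificate $\nu$ has outage probability at least $(\nu-\omega(\xi))/\lambda-\xi$ under every action. Averaging over $x$ and taking $\xi$ small, we find that every feasible policy satisfies
\begin{equation}
\E[\nu_k(X)]\leq\lambda\alpha_k+\eps/2,\qquad k=1,\ldots,K.
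\label{eq:line}
\end{equation}

\emph{Part (a).} Take $\lambda=\bar\phi(h)/\alpha\geq\umax$, so that \eqref{eq:line} gives $\OPT(\alpha)\leq\bar\phi(h)+\eps$. Let $V\in\{0,h\}$, with $\Prb[V=h\mid B]=B/h$. Then
\[
\Prb[V<h]=1-\frac{\E[B]}h=\frac1h\int_0^h\frac{\phi(z)}\lambda\,dz=\alpha .
\]
In the satisfiable case, the constant certificate $\phi(h)$ is therefore feasible.

\emph{Part (b).} Put $\beta=1-\eps/2$, and choose $A>0$ with $(1+A)e^{-A}\leq(1-\beta)e^\beta$. Take $\lambda=(\umax-1)/\alpha_1$. For large $h$, we have $\lambda\geq\umax$, and the windows $[\lambda\alpha_k-A,\lambda\alpha_k+\beta]$ associated with distinct outage levels are disjoint subsets of $(0,\umax)$.

If $\phi(B)$ lies in no window, let $V=B$. Otherwise, let $\phi(V)$ be one of the two endpoints of its window, with probabilities chosen so that $\E[V\mid B]=B$. Suppose that the upper endpoint of a window receives mass $p/\lambda$. Since $\phi(B)$ has density $1/\lambda$ on the window, equating the means of $1+V$ and $1+B$ there gives
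\[
pe^\beta+(A+\beta-p)e^{-A}=e^\beta-e^{-A}.
\]
The left-hand side increases with $p$. At $p=\beta$, it is at most the right-hand side by the choice of $A$. Hence $p\geq\beta$, and
\[
\Prb[\phi(V)<\lambda\alpha_k+\beta]=(\lambda\alpha_k+\beta-p)/\lambda\leq\alpha_k .
\]
In the satisfiable case, the ordered constants $\nu_k=\lambda\alpha_k+\beta$ are therefore feasible. Comparison with \eqref{eq:line} proves the claim with $v=\lambda\sum_kw_k\alpha_k+\eps/2$.

\emph{Part (c).} Choose $0<\zeta<\min\{1/3,1-\alpha\}$ with $\phi(3\zeta h)\leq\eps$. Let $B=\zeta h$ with probability $\alpha/(1-\zeta)$, and let $B=h$ otherwise. Define $V$ as in part (a), so that again $\Prb[V<h]=\alpha$. In the unsatisfiable case, for small $\xi$, every action has $\Prb[a^\top Y<3\zeta h]\geq\alpha/(1-\zeta)-\xi>\alpha$. Every conditionally valid certificate is then below $\phi(3\zeta h)$. \qed

%=============================================
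\section{Proof of Theorem \ref{thm:entropy}}
%=============================================

Apply Theorem~\ref{thm:lp} to each level separately, with accuracy $\eps/2$. This takes polynomial time and gives policies $(a_k,\nu_k)$ with $\E[\nu_k(X)]\geq\OPT(\alpha_k)-1-\eps/2$. Let $a(x)=\sum_kw_ka_k(x)$. Since all gains are non-negative,
\[
1+\min\{a(x)^\top y,h\}\geq w_k\bigl(1+\min\{a_k(x)^\top y,h\}\bigr).
\]
Thus $(\nu_k+\ln w_k)^+$, read as zero if $w_k=0$, satisfies the $k$-th outage constraint under $a$. Rounding it down to a multiple of $\ln(1+\eps/2)$ loses at most $\eps/2$. It remains to show that, for this fixed action map, the best grid-valued certificates at the different levels can be computed efficiently and chosen in order.

The action and the conditional law are constant on each of polynomially many intervals. On each interval, plot every grid value in $[0,\umax]$ against its outage probability, and take the least non-decreasing concave majorant. The mean certificate on the interval is at most this majorant evaluated at the mean outage probability. Equality is attained by dividing the interval between two adjacent vertices.

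Maximizing the mean certificate under an outage budget is therefore a fractional knapsack problem. Start on each interval from the largest grid value with zero outage. Process the segments of positive slope in order of decreasing slope, each time raising the certificate on the corresponding interval from left to right, until the budget or the segments run out. The order does not depend on the budget, so larger budgets give pointwise larger certificates. Stopping at $\alpha_K,\ldots,\alpha_1$ yields ordered certificates, each optimal on the grid for its own level.

The final claim follows because $\OPT(\al)\leq\sum_kw_k\OPT(\alpha_k)$, and because the entropy of the weights is at most $\ln K$. \qed

%=============================================
\section{Proof of Theorem \ref{thm:eth}}
%=============================================

We first show that each service level can encode a choice among many sets of branches. We then show that it is hard to make these choices overlap.

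\begin{lemma}
\label{lem:embed}
Let $\mathcal S_1,\ldots,\mathcal S_K$ be nonempty families of nonempty subsets of $\{1,\ldots,d\}$, and put
\[
z_k(a)=\max_{S\in\mathcal S_k}\min_{i\in S}a_i .
\]
In time polynomial in $d$ and the total size of the families, one can construct a one-cell instance with the rate utility, and integer multiples $\lambda_k$ of $\ln2$, such that for all weights
\begin{equation}
\OPT(\al)=\max_{a\in\A}\sum_{k=1}^Kw_k\Bigl[\lambda_k+\ln\Bigl(\frac1K+z_k(a)\Bigr)\Bigr].
\label{eq:embed}
\end{equation}
Each single-level problem of this instance can be solved exactly in polynomial time.
\end{lemma}

\begin{proof}
\emph{Construction.} By repeating sets, we may assume that every family is a list of $b$ sets. Let $N=2bK$, and divide the positions $0,\ldots,N-1$ into consecutive blocks $\mathcal B_K,\ldots,\mathcal B_1$ of length $2b$, in this order. Write the list $\mathcal S_k$ once in each half of $\mathcal B_k$, and let $S_t$ be the set at position $t$. Define $\alpha_k$ so that $N\alpha_k$ is the midpoint of $\mathcal B_k$.

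Put $D=K\ln2$, so that $|\ln(1/K+z)|\leq D$ for $z\in[0,1]$, and define
\[
\psi(t)=4dD\Bigl[1+(K+1)t-\sum_{j=1}^K\bigl(t-2bj+\tfrac12\bigr)^+\Bigr].
\]
This function is concave, with slope at least $4dD$. Its slope drops by $4dD$ half a unit after the end of each block. If $\ell_k$ is the affine function that agrees with $\psi$ on $\mathcal B_k$, then $\ell_k\geq\psi$ everywhere, and
\begin{equation}
\ell_k(t)\geq\psi(t)+2D\qquad\text{for }t\in\{0,\ldots,N\}\setminus\mathcal B_k .
\label{eq:kink}
\end{equation}
To generate the state, draw a position $t$ uniformly, and then draw $i$ uniformly from $S_t$. With $\mathbf e_i$ denoting the $i$-th unit vector, set
\[
Y=e^{\psi(t)}(K^{-1}\one+\mathbf e_i)-\one\geq0,\qquad h=e^{\psi(N)}-1 .
\]
The numbers $e^{\psi(t)}$ are powers of two with polynomially many bits. The cap is never reached, and the utility in state $(t,i)$ is $\psi(t)+\ln(1/K+a_i)$. For any action, all utilities at position $t$ are smaller than all utilities at position $t+1$.

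\emph{Upper bound.} Suppose that a certificate $\nu\leq\umax$ has outage probability $p$ under action $a$. We claim that
\begin{equation}
\nu\leq\ell_k(Np)+\ln(1/K+z_k(a))\qquad\text{for every }k.
\label{eq:tangent}
\end{equation}
Let $t=\lfloor Np\rfloor$. If $t<N$, the outage event consists of all states at earlier positions and a proper subset of the states at position $t$. Hence $\nu\leq\psi(t)+D$, and this also holds if $t=N$. There are three cases.
\begin{itemize}
\item If $Np>t$, then $Np\geq t+1/d$, so $\ell_k(Np)\geq\psi(t)+4D$.
\item If $Np=t\notin\mathcal B_k$, then $\ell_k(Np)\geq\psi(t)+2D$ by \eqref{eq:kink}.
\item If $Np=t\in\mathcal B_k$, then no state at position $t$ is in outage, so $\nu\leq\ell_k(t)+\ln(1/K+\min_{i\in S_t}a_i)$.
\end{itemize}
In the first two cases $\nu\leq\ell_k(Np)-D$, so \eqref{eq:tangent} holds in all three. Put $\lambda_k=\ell_k(N\alpha_k)$. Since $\ell_k$ is affine and increasing, averaging \eqref{eq:tangent} over $x$ shows that the $k$-th outage constraint implies
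\begin{equation}
\E[\nu_k(X)]\leq\lambda_k+\E\bigl[\ln\bigl(1/K+z_k(a(X))\bigr)\bigr].
\label{eq:level}
\end{equation}
The weighted sum of these inequalities gives the upper bound in \eqref{eq:embed}.

\emph{Lower bound.} Use a constant action $a$. A set attaining $z_k(a)$ occurs at two positions of $\mathcal B_k$, one on each side of $N\alpha_k$. At either position $t$, the certificate $\psi(t)+\ln(1/K+z_k(a))$ has outage probability $t/N$. Divide the inputs between these two certificates so that the total outage probability is $\alpha_k$. This attains equality in \eqref{eq:level}, and the certificates are ordered because the blocks are.

For level $k$ alone, the same argument shows that it is optimal to maximize $z_k(a)$. This is done by spreading the power evenly over a smallest set of $\mathcal S_k$.
\end{proof}

The next construction follows Chalermsook et al.\ \cite{chalermsook} and Dinur and Manurangsi \cite{dm} in using partial assignments to well-spread subsets of clauses. The result of \cite{dm} bounds the fraction of constraints that one labeling can satisfy. Here we need a lower bound on the size of a union, which requires a different soundness argument. Its last step borrows the idea behind the Kleitman--Winston algorithm \cite{kw}.

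\begin{lemma}
\label{lem:union}
For large $n$, a 3-CNF formula with $n$ clauses can be mapped in time $2^{o(n)}$ to $K=\lceil\sqrt n\rceil$ nonempty families of nonempty sets, and to integers $M=(\ln K)^{O(1)}$ and $r=O(\sqrt{\ln K})$, with the following properties.
\begin{itemize}
\item[(i)] If the formula is satisfiable, one set can be chosen from each family so that their union has at most $(M+1)^r$ elements.
\item[(ii)] Otherwise, any $t$ sets chosen from distinct families have a union with at least $t/M$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Groups and labels.} Apply the PCP theorem of Appendix~\ref{app:np}, taking disjoint copies if necessary so that $n\leq m\leq n\ln^cn$. Let $M$ be the smallest power of two that is at least $\ln^{c+2}n$, and put $c_1=3c_0+1$. We partition the clauses into $M$ groups of size at most $2m/M$, such that between any two distinct groups at most $c_1m/M^2$ pairs of clauses share a variable.

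To find such a partition, assign the clauses to uniformly random groups in a four-wise independent manner. The group sizes have mean $m/M$, and the pair counts have mean at most $3c_0m/M^2$. All these counts have variance $O(m)$, since each clause shares variables with $O(1)$ others. By Chebyshev's inequality, some requirement fails with probability $O(M^6/m)<1$. It therefore suffices to enumerate a four-wise independent sample space of polynomial size.

A \emph{label} is a group together with an assignment to its variables that satisfies all its clauses. Two labels of different groups \emph{conflict} if they disagree on a variable. Put $\eta=\eta_0/(3+c_1)$. In the unsatisfiable case, we have the following property.
\begin{itemize}
\item[($*$)] If one label is selected from each of at least $(1-\eta)M$ groups, then at least $\eta M^2$ ordered pairs of selected labels conflict.
\end{itemize}
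Indeed, suppose that fewer pairs conflict. Discard the clauses of the unselected groups, of which there are at most $2\eta m$. Discard also each clause that shares a variable with a group whose label conflicts with the label of its own group. There are at most $c_1\eta m$ of these. The selected labels satisfy the remaining clauses with consistent values. Some assignment thus violates fewer than $\eta_0m$ clauses, a contradiction.

\emph{The families.} Let $q=\lceil\eta^{-1}\ln(3K)\rceil$. Choose nonempty sets $T_1,\ldots,T_K$ of at most $q$ groups each, such that any $M$ of them together contain at least $(1-\eta)M$ groups. If every $T_k$ is formed by $q$ independent uniform draws, this property fails with probability at most $2^MK^M(1-\eta)^{qM}\leq(2/3)^M<1$. Exhaustive search therefore finds such sets in time $M^{qK}2^{O(K)}=2^{o(n)}$.

A \emph{local solution} for level $k$ is a set $F$ of pairwise non-conflicting labels, one for each group in $T_k$. Put $L=e^{\sqrt{\ln K}}$, and choose an integer $r=O(\sqrt{\ln K})$ with
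\begin{equation}
r\geq\sqrt{\ln K}+2\eta^{-1}\ln(1+qL).
\label{eq:r}
\end{equation}
The ground set consists of all sets of at most $r$ labels. For each local solution $F$ of level $k$, the family $\mathcal S_k$ contains the set
\[
S(F)=\{Z\subseteq F:|Z|\leq r\}.
\]
There are at most $M2^{6m/M}=2^{O(n/\ln^2n)}$ labels, and $q,r=O(\ln n)$. The families can thus be listed in time $2^{O(n/\ln n)}$. If some family is empty, the formula is unsatisfiable, and we output instead $K$ families that each consist of a different singleton.

\emph{Proof of (i).} A satisfying assignment gives $M$ pairwise non-conflicting labels, and hence a local solution for every level. The corresponding sets $S(F)$ contain only subsets of these $M$ labels of size at most $r$. There are at most $(M+1)^r$ such subsets.

\emph{Proof of (ii).} Suppose that $t$ local solutions, indexed by distinct levels, satisfy $|\bigcup_FS(F)|<t/M$. As long as some set $Z$ with $|Z|\leq r$ is contained in at least one but fewer than $M$ of the remaining solutions, delete those solutions. Each element of $\bigcup_FS(F)$ triggers at most one deletion step, so fewer than $t$ solutions are deleted.

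Let $\mathcal F(Z)$ be the collection of surviving solutions that contain $Z$, still indexed by their levels. Then $\mathcal F(\emptyset)$ is nonempty, and
\begin{equation}
|Z|\leq r\ \text{ and }\ \mathcal F(Z)\neq\emptyset
\quad\Longrightarrow\quad|\mathcal F(Z)|\geq M .
\label{eq:rich}
\end{equation}
Let $W(Z)$ be the set of labels that occur in $\mathcal F(Z)$, and let $W_j(Z)$ be those of group $j$. Starting from $Z=\emptyset$, we add labels of $W(Z)$ to $Z$ one at a time. Throughout this process, $\mathcal F(Z)$ stays nonempty and $W(Z)$ can only shrink.

The first phase lasts while $|W(Z)|>qL$. Each solution has at most $q$ labels, so some label of $W(Z)$ occurs in fewer than $|\mathcal F(Z)|/L$ members of $\mathcal F(Z)$. We add this label. Since $|\mathcal F(\emptyset)|\leq K$, the phase takes at most $\ln K/\ln L=\sqrt{\ln K}$ steps.

For the second phase, consider the potential
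\[
\Phi(Z)=\sum_{j=1}^M\ln\bigl(1+|W_j(Z)|\bigr),
\]
which now lies between $0$ and $M\ln(1+qL)$. Suppose that $|Z|\leq r$. By \eqref{eq:rich} and the choice of the sets $T_k$, at least $(1-\eta)M$ of the sets $W_j(Z)$ are nonempty. Select a label from each nonempty one, uniformly and independently. By ($*$), the expected number of conflicting ordered pairs is at least $\eta M^2$. Hence some label $v\in W(Z)$ satisfies $\sum_jf_j\geq\eta M$, where $f_j$ is the fraction of $W_j(Z)$ that conflicts with $v$, and $f_j=0$ if $W_j(Z)$ is empty.

We add $v$ to $Z$. This removes from $W(Z)$ every label that conflicts with $v$, so the potential falls by at least
\[
\sum_j\frac{f_j|W_j(Z)|}{1+|W_j(Z)|}\geq\frac12\sum_jf_j\geq\frac{\eta M}2 .
\]
At most $2\eta^{-1}\ln(1+qL)$ such steps are possible. By \eqref{eq:r}, the size of $Z$ therefore never exceeds $r$. But then a further step is always possible, a contradiction.
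\end{proof}

To prove the theorem, apply Lemma~\ref{lem:embed} with equal weights to the families of Lemma~\ref{lem:union}. The resulting instance has size $2^{o(n)}$. Let $\bar\lambda=K^{-1}\sum_k\lambda_k$. In the satisfiable case, spreading the power evenly over the union in (i) gives
\begin{equation}
\OPT(\al)\geq\bar\lambda-r\ln(M+1).
\label{eq:yesK}
\end{equation}

In the unsatisfiable case, fix an action $a$, and sort the numbers $z_k(a)$ as $z_{(1)}\geq\cdots\geq z_{(K)}$. By (ii), the sets attaining the $t$ largest values cover at least $t/M$ branches, each with power at least $z_{(t)}$. Thus $z_{(t)}\leq M/t$, and $1/K+z_{(t)}\leq2M/t$. Using \eqref{eq:embed} and $K!\geq(K/e)^K$, we obtain
\begin{equation}
\OPT(\al)\leq\bar\lambda+\frac1K\sum_{t=1}^K\ln\frac{2M}t\leq\bar\lambda+\ln(2eM)-\ln K .
\label{eq:noK}
\end{equation}

The bounds \eqref{eq:yesK} and \eqref{eq:noK} differ by
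\[
\ln K-r\ln(M+1)-\ln(2eM)=\ln K-O\bigl(\sqrt{\ln K}\,\ln\ln K\bigr).
\]
For a large enough constant $C$, a polynomial-time algorithm with the gap stated in the theorem would distinguish the two cases. It would then decide 3SAT in time $2^{o(n)}$, contradicting ETH. \qed

\end{document}
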